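# A Complete Class Theorem, up to Constants, for Adaptive and Robust Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive estimators in functional linear regression are usually built one at a time, for a chosen scale of smoothness classes and a chosen loss. This paper describes, up to constants, which combinations of risks can be attained at all. We assume that the data are Gaussian or have bounded kurtosis, and that the predictor, slope and error obey known unit bounds. A small unknown fraction of the observations may be contaminated.

We show that every estimator is dominated by a robust principal components estimator, up to constants and an exponentially small term. The domination holds simultaneously for all smoothness classes defined by spectral tails, all small contamination levels and all increasing losses. No condition on the eigenvalues is needed when the competitor is assessed over covariance operators comparable to the true one. For polynomially decaying eigenvalues we obtain a necessary and sufficient condition for a family of rates to be attainable. In that case joint adaptation to smoothness and contamination is possible for prediction and impossible for the slope, and we find the exact order of the price.

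*Keywords:* Adaptive estimation; Complete class; Contamination; Functional data analysis; Inverse problem; Principal components analysis; Slope function.

*AMS Subject Classification:* Primary 62J05, 62C07; secondary 62G20, 62G35.

## 1 Introduction

Regression of a scalar on a curve is a basic tool of functional data analysis; see Ramsay and Silverman (2005). One observes $n$ independent copies of a pair $(X,Y)$ with

$$Y=\int_0^1X(u)b(u)\,du+Z, \tag{1}$$

and wishes to estimate the slope function $b$. This is an ill-posed inverse problem whose operator, the covariance $K$ of $X$, is unknown. Hall and Horowitz (2007) found the minimax rate $n^{-(2\beta-1)/(\alpha+2\beta)}$ when the eigenvalues of $K$ decay like $j^{-\alpha}$ and the coefficients of $b$ like $j^{-\beta}$.

Cai and Zhou (2008) asked for one procedure that is optimal over many parameter spaces at once. They obtained one by block thresholding in the empirical eigenbasis, for $2<\alpha<\beta$ and well-spaced eigenvalues. Other adaptive estimators are due to Meister (2011) and Comte and Johannes (2012), and for prediction to Cai and Yuan (2012). A separate line of work seeks estimators that resist outlying curves and responses; see Maronna and Yohai (2013) and Kalogridis and Van Aelst (2019).

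An adaptation theorem exhibits one favorable combination of risks. It does not say which other combinations are possible, whether a method of a different kind could do better, or what adaptation gives up. We answer these questions up to constants. We work with Gaussian data or data of bounded kurtosis, under the bounds $\mathbb E\|X\|^2\le1$, $\|b\|\le1$ and $\mathbb EZ^2\le1$. A small fraction $\epsilon$ of the observations may come from an arbitrary distribution.

The answer is given in terms of a *schedule*, which assigns a number $k(r)$ of principal components to each accuracy $r$. Schedules define estimators whose risks are bounded by an explicit formula. Conversely, every estimator has a schedule for which the same formula is a lower bound. Principal components estimators therefore form a complete class, up to constants and an exponentially small term. One such estimator matches a given competitor for all spectral smoothness classes, all small $\epsilon$ and all increasing losses. The eigenvalues can be arbitrary if the competitor is assessed over operators comparable to $K$. Under mild regularity conditions, both estimators can be assessed on the same parameter space.

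The formula shows that adaptation has a price. Suppose that the data are Gaussian and the eigenvalues are of order $j^{-\alpha}$. Any slope estimator that is rate-adaptive over $\beta\in[\beta_0,\beta_1]$ on clean data has, under contamination, mean integrated squared error at least of order

$$n^{-\frac{2\beta-1}{\alpha+2\beta}}+\min\Big\{\epsilon^2(n\epsilon^2)^{\alpha},\ \epsilon^{\frac{2(2\beta_0-1)}{\alpha+2\beta_0-1}}\Big\},$$

and this order is attained. The second term grows with $n$ until it saturates, and it does not benefit from the smoothness of $b$. No such conflict arises for prediction.

Several earlier results are close to ours. Bakushinskii (1984) showed that a deterministic ill-posed problem cannot be regularized in the worst case without knowledge of the noise level. Liu and Gao (2019) proved that joint adaptation to smoothness and arbitrary contamination is impossible for a density at a point. Our impossibility result is of the same kind. Kim *et al.* (2026) showed that well-tuned principal components regression dominates monotone spectral filters, instance by instance. Our comparison is over classes of slopes, but it allows arbitrary competitors and uses no oracle tuning.

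The proofs draw on several known ideas. We combine estimators by a form of the method of Lepski (1990). One step of the lower bound is a constrained risk argument in the spirit of Brown and Low (1996). Our covariance estimator adapts the Gaussian perturbation method of Catoni (2016) and the use of characteristic functions in Bahmani (2021). Related dimension-free bounds in operator norm are due to Abdalla and Zhivotovskiy (2022), Minasyan and Zhivotovskiy (2023), and Oliveira and Rico (2024).

Section 2 defines the estimators. Section 3 states the complete class theorem and its consequences. Section 4 contains the proofs.

## 2 Methodology

### 2.1 Model and spectral decomposition

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. For an operator $S$, put $S[w]=\langle Sw,w\rangle$ and $S+\lambda=S+\lambda I$. The covariance operator $K$ is positive definite and of finite trace. It has eigenvalues $\theta_1\ge\theta_2\ge\dots>0$ and orthonormal eigenfunctions $\phi_j$. Ties are allowed. Put $b_j=\langle b,\phi_j\rangle$.

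Let $\mathcal P(K,b)$ be the set of laws of centered pairs $(X,Y)$ in which $X$ has covariance $K$, the error in (1) satisfies $\mathbb E(ZX)=0$ and $\mathbb EZ^2\le1$, and one of the following conditions holds. The choice of condition is fixed throughout.

**(G)** The pair $(X,Y)$ is Gaussian.

**(M)** Every $U=\langle X,w\rangle+sY$ satisfies $\mathbb EU^4\le L(\mathbb EU^2)^2$, where $L\ge7$ is a known constant.

Under (M) the errors may be heteroscedastic, and $b$ need only give the best linear predictor. The observations are independent with common law

$$(1-\epsilon)P+\epsilon Q,\qquad P\in\mathcal P(K,b), \tag{2}$$

where $\epsilon$ and $Q$ are unknown. Set $\omega=\epsilon$ under (G) and $\omega=\sqrt\epsilon$ under (M).

Fix $t\in[0,1]$ and measure errors by $|h|_K=\|K^{t/2}h\|$. The case $t=0$ is slope estimation and the case $t=1$ is prediction. Put $\kappa_j=\theta_j^{1-t}$ for $j\ge1$, and $\kappa_0=\infty$.

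### 2.2 A robust covariance estimator

Let $W_1,\dots,W_N$ be observations in a separable Hilbert space. Fix an enumerated countable set $\mathcal S$ of positive definite operators of trace at most one. We take it to be dense, in operator norm, among all nonnegative operators of trace at most one.

Under (G), put

$$\Delta(S)=\sup_w\Big\{\Big|\frac1N\sum_i\cos\langle W_i,w\rangle-e^{-S[w]/2}\Big|-\frac{12\|w\|}{\sqrt N}\Big\}.$$

Let $\hat\Sigma$ be the first member of $\mathcal S$ at which $\Delta$ is within $1/N$ of its infimum over $\mathcal S$.

Under (M), for each power of two $J\le N$, form $J$ disjoint groups of $\lfloor N/J\rfloor$ observations. Let $\hat q_J(w)$ be a median of the group means of $\langle W_i,w\rangle^2$. Let $J(S)$ be the smallest power of two such that

$$|\hat q_J(w)-S[w]|\le A_0\sqrt{J/N}\,(S+1/J)[w] \tag{3}$$

for all $w$ and all powers of two $J$ with $J(S)\le J\le N$. Let $\hat\Sigma$ be the first minimizer of $J(S)$ in $\mathcal S$.

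In either case, $\mathrm{Cov}_v(W)$ denotes $v$ times the estimator $\hat\Sigma$ computed from the $W_i/\sqrt v$.

### 2.3 A principal components procedure

Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$. A *schedule for $K$* is a map $k:\mathcal D\to\{0,1,2,\dots\}$ such that

$$\sum_{j\le k(r)}\frac1{n\kappa_j}\le9r^2\qquad\text{for all }r\in\mathcal D. \tag{4}$$

It need not be monotone. A *rule* assigns a schedule $k_K$ to every covariance operator $K$.

The constants $A_0$, $C_0$ and $C_*$ depend only on $L$, and are fixed in Section 4. Put $\lambda_0=C_0/n$. If $n<C_0$, set $\hat b=0$. Otherwise take three disjoint subsamples of size $N=\lfloor n/3\rfloor$. Given a rule, proceed as follows.

1. From the first subsample compute $\hat K=\mathrm{Cov}_1(X)$, with eigenvalues $\hat\theta_j$ and eigenfunctions $\hat\phi_j$. Let $\hat m=\#\{j:\hat\theta_j\ge\lambda_0\}$, and let $\hat\Pi_k$ be the projection on $\hat\phi_1,\dots,\hat\phi_k$. Put
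$$K^+=2(\hat K+\lambda_0\hat\Pi_{\hat m+1}),\qquad |h|_*=\|(\hat K+\lambda_0)^{t/2}h\|.$$

2. For $1\le k\le\hat m$, put
$$x=\big(\hat\theta_j^{-1/2}\langle X,\hat\phi_j\rangle\big)_{j\le k},\qquad T=\mathrm{diag}\big((\hat\theta_k/\hat\theta_j)^{(1-t)/2}\big)_{j\le k},\qquad p=\mathrm{tr}\,T^2.$$
From the second subsample compute $\mathrm{Cov}_{4k}(x,Y)$. Call its $(x,x)$ and $(x,Y)$ blocks $\bar\Gamma$ and $\bar g$, and put $\bar d=\bar\Gamma^{-1}\bar g$. From the third subsample compute the off-diagonal block $\hat e$ of $\mathrm{Cov}_{27p}(T\bar\Gamma^{-1}x,\ Y-\langle x,\bar d\rangle)$, and put $\hat d=\bar d+T^{-1}\hat e$.

3. Let $\hat b_k$ be the $|\cdot|_*$-projection of $\sum_{j\le k}\hat\theta_j^{-1/2}\hat d_j\hat\phi_j$ on $\{h:\|h\|\le1\}$. Put $\hat b_0=0$, and $\hat b_k=\hat b_{\hat m}$ for $k>\hat m$.

4. With $k=k_{K^+}$, form the nested sets
$$\mathcal C_r=\big\{h:\ \|h\|\le1,\ |h-\hat b_{k(r')}|_*\le C_*r'\text{ for all }r'\in\mathcal D\text{ with }r'\ge r\big\},\qquad r\in\mathcal D.$$
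Let $\hat b$ be the point of least norm in the last nonempty $\mathcal C_r$. If all of these sets are empty, or none is, put $\hat b=0$.

We call $\hat b$ the *principal components estimator* of the rule.

**Remark 1** A schedule plays the part of a sequence of block thresholds. Roughly, a component of size $r$ is retained when its frequency is at most $k(r)$. The thresholds of Cai and Zhou (2008) correspond to near equality in (4). We make no claim that the estimators above are easy to compute.

**Remark 2** An unknown mean and intercept can be removed by taking differences of pairs of observations and dividing by $\sqrt2$. This halves $n$ and at most doubles $\epsilon$.

## 3 Theoretical properties

### 3.1 The complete class theorem

For a nondecreasing function $\tau:[0,\infty)\to[0,1]$, define the smoothness class

$$\mathcal B_K(\tau)=\Big\{b:\ \sum_{j:\theta_j\le\lambda}b_j^2\le\tau(\lambda)^2\text{ for all }\lambda\Big\}.$$

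Its members satisfy $\|b\|\le1$. A *loss* is a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$, and we write $\ell_C(x)=\ell(Cx)$. Thus all moments and all tail probabilities are covered. The risk of an estimator $\tilde b$ is

$$R_\ell(\tilde b;K,\tau,\epsilon)=\sup\mathbb E\,\ell(|\tilde b-b|_K),$$

where the supremum is over $b\in\mathcal B_K(\tau)$ and the laws (2).

Given a schedule $k$ for $K$, let $\rho$ be the largest $r\in\mathcal D$ for which

$$\theta_{k(r)+1}^{t/2}\,\tau(\theta_{k(r)+1})\ge r\qquad\text{or}\qquad\omega\ge r\,\kappa_{k(r)}^{1/2}. \tag{5}$$

Put $\rho=0$ if there is no such $r$. The first inequality says that $k(r)$ is too small for the smoothness, and the second says that it is too large for the contamination. Define

$$\Phi_\ell(k;K,\tau,\epsilon)=\ell(\rho)+\sum_{r\in\mathcal D}\ell(r)\exp\big(-n\kappa_{k(r)}r^2\big). \tag{6}$$

Finally, let

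$$\mathcal N(K)=\big\{K':\ \tfrac12(K+\lambda_0)\preceq K'+\lambda_0\preceq4(K+\lambda_0),\ \mathrm{tr}\,K'\le6\big\}.$$

**Theorem 1** *There are positive constants $C,c,\epsilon_0$, depending only on $L$, with the following property. Let $\hat b$ be the principal components estimator of any rule. For all $n$, all $K$ with $\mathrm{tr}\,K\le1$, all $\tau$ and $\ell$, and all $\epsilon\le\epsilon_0$,*

$$R_\ell(\hat b;K,\tau,\epsilon)\le C\sup_{K'}\Phi_{\ell_C}(k_{K'};K',\tau,\epsilon)+C\ell(2)e^{-cn}.$$

*The supremum is over those $K'$ for which $K'$ and $K'/2$ both belong to $\mathcal N(K)$.*

**Theorem 2** *For every $n$, every estimator $\tilde b$ and every $K$, there is a schedule $k$ for $K$ such that, for all $\tau$ and $\ell$ and all $\epsilon\le1/4$,*

$$\sup_{K/2\preceq K'\preceq K}R_{\ell_4}(\tilde b;K',\tau,\epsilon)\ge\tfrac17\,\Phi_\ell(k;K,\tau,\epsilon).$$

The schedule in Theorem 2 does not depend on $\tau$, $\ell$ or $\epsilon$. This leads to the main result. For a positive nonincreasing sequence $\bar\theta$ with sum at most one, and for $M\ge2$, put

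$$\mathcal K=\{K:\ \mathrm{tr}\,K\le1,\ \bar\theta_j/M\le\theta_j\le M\bar\theta_j\text{ for all }j\}.$$

**Theorem 3** *Let $\tilde b$ be any estimator based on $n$ observations.*

*(i) There is a principal components estimator $\hat b$ such that, for all $K$ with $\mathrm{tr}\,K\le1$, all $\tau$ and $\ell$, and all $\epsilon\le\epsilon_0$,*

$$R_\ell(\hat b;K,\tau,\epsilon)\le C\sup_{K'\in\mathcal N(K)}R_{\ell_C}(\tilde b;K',\tau,\epsilon)+C\ell(2)e^{-cn}.$$

*The constants depend only on $L$.*

*(ii) Suppose that $\bar\theta_1\ge1/M$ and $\bar\theta_{j+1}\ge\bar\theta_j/M$ for all $j$. There is a principal components estimator $\hat b$ such that, for all $\ell$, all $\epsilon\le\epsilon_0$, and all $\tau$ with $\tau(2\lambda)\le M\tau(\lambda)$ for every $\lambda$,*

$$\sup_{K\in\mathcal K}R_\ell(\hat b;K,\tau,\epsilon)\le C\sup_{K\in\mathcal K}R_{\ell_C}(\tilde b;K,\tau,\epsilon)+C\ell(2)e^{-cn}.$$

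*The constants depend only on $L$ and $M$.*

**Remark 3** When $\epsilon=0$, formula (6) is the same under (G) and (M). Theorem 3 then holds with $\hat b$ assessed under (M) and $\tilde b$ only under (G). Also, the proof of Theorem 2 uses only slopes in the ellipsoid $\sum b_j^2/\tau(\theta_j)^2\le1$. This ellipsoid lies inside $\mathcal B_K(\tau)$, so the three theorems hold for ellipsoids as well.

### 3.2 The price of adaptation

Now take $\bar\theta_j=j^{-\alpha}/\sum_ii^{-\alpha}$ with $\alpha>1$. For $\beta>1/2$, put

$$\tau_\beta(\lambda)=\min\{1,M\lambda^{(2\beta-1)/(2\alpha)}\}.$$

Up to its radius, $\mathcal B_K(\tau_\beta)$ is the set of slopes with $\sum_{j\ge k}b_j^2\le k^{1-2\beta}$ for all $k$. Again up to the radius, it contains both slope classes of Cai and Zhou (2008). Let $R(\tilde b;\beta,\epsilon)$ be the supremum over $K\in\mathcal K$ of $R_\ell(\tilde b;K,\tau_\beta,\epsilon)$ with $\ell(x)=x^2$. Put

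$$\gamma=\alpha(1-t),\qquad q=q(\beta)=2\beta-1+\alpha t,\qquad\psi_n(\beta,\epsilon)=n^{-\frac q{\alpha+2\beta}}+\omega^{\frac{2q}{q+\gamma}}.$$

Fix $1/2<\beta_0<\beta_1$, and write $q_0=q(\beta_0)$ and $q_1=q(\beta_1)$. Constants may now depend on $L,M,\alpha,t,\beta_0$ and $\beta_1$.

**Theorem 4** *Let $(\beta_i,\epsilon_i)_{i\in I}$ be any family in $[\beta_0,\beta_1]\times[0,\epsilon_0]$, and let $v_i>0$.*

*(i) If some estimator satisfies $R(\tilde b;\beta_i,\epsilon_i)\le v_i$ for all $i$, then*

$$\max(v_i,v_j)\ge c\,\psi_n(\beta_i,\epsilon_j)\qquad\text{for all }i,j\in I. \tag{7}$$

*(ii) If (7) holds with $c=1$, then some principal components estimator satisfies $R(\hat b;\beta_i,\epsilon_i)\le Cv_i$ for all $i$.*

With a single pair, Theorem 4 shows that $\psi_n$ is the minimax rate. It also shows that one can adapt to $\beta$ when $\epsilon$ is known, and to $\epsilon$ when $\beta$ is known. In general, (7) couples the smoothness of one problem with the contamination of another.

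Call $\tilde b$ *$A$-adaptive*, where $A\ge1$, if $R(\tilde b;\beta,0)\le A\psi_n(\beta,0)$ for all $\beta\in[\beta_0,\beta_1]$. Put

$$\psi_n^*(\beta,\epsilon)=\psi_n(\beta,0)+\min\Big\{\omega^2(n\omega^2)^\gamma,\ \omega^{\frac{2q_0}{q_0+\gamma}}\Big\}.$$

**Theorem 5** *The following bounds hold simultaneously for $\beta\in[\beta_0,\beta_1]$ and $\epsilon\le\epsilon_0$.*

*(i) Every $A$-adaptive estimator satisfies $R(\tilde b;\beta,\epsilon)\ge c_A\psi_n^*(\beta,\epsilon)$, where $c_A>0$.*

*(ii) Some principal components estimator satisfies $R(\hat b;\beta,\epsilon)\le C\psi_n^*(\beta,\epsilon)$.*

*(iii) Let $k_K(r)$ be the largest $k\ge1$ with $\theta_k\ge1/n$ and $k\le n\kappa_kr^2$, or zero if there is none. The estimator of this rule uses none of $\alpha,\beta_0,\beta_1,M,\epsilon$, and it satisfies*

$$R(\hat b;\beta,\epsilon)\le C\{\psi_n(\beta,0)+\omega^2(n\omega^2)^\gamma\}.$$

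For prediction, $\gamma=0$ and $\psi_n^*=\psi_n$, so joint adaptation is free. For $t<1$, choose $\epsilon$ with $n\omega^2=n^{1/(\alpha+2\beta_0)}$. Then $\psi_n^*(\beta,\epsilon)$ exceeds $\psi_n(\beta,\epsilon)$ by a power of $n$ for every $\beta>\beta_0$, so joint adaptation is impossible.

There is also a price on clean data, which appears in the tail of the error distribution. Put $m_\beta=n^{1/(\alpha+2\beta)}$.

**Theorem 6** *Let $\epsilon=0$, fix $\beta\in[\beta_0,\beta_1)$ and $A$, and let $n$ be large. There is a Gaussian law with $K\in\mathcal K$ and $b=0$ under which every $A$-adaptive estimator satisfies*

$$\mathbb P\{|\tilde b-b|_K^2\ge\psi_n(\beta,0)\}\ge\exp(-C_Am_\beta).$$

*For a principal components estimator tuned to $\beta_1$, the same probability is at most $C\exp\big(-c\,m_\beta^{1+\gamma(1-q/q_1)}\big)$, uniformly over $K\in\mathcal K$ and $b\in\mathcal B_K(\tau_{\beta_1})$.*

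**Remark 4** With $t=\epsilon=0$, Theorem 5(iii) gives the rate of Cai and Zhou (2008) for all $\alpha>1$ and $\beta>1/2$, without eigenvalue spacing. Condition (M) involves only fourth moments, but it involves all linear combinations of the scores. It therefore neither implies nor follows from their moment condition. We also use known bounds on $\mathrm{tr}\,K$ and $\|b\|$, which they do not. Our lower bounds under contamination use the fact that $K$ and the error variance are not known exactly.

## 4 Proofs

We first state four lemmas, then prove the theorems, and finally prove the lemmas. The letters $C$ and $c$ denote positive constants whose values may change between appearances.

### 4.1 Technical lemmas

**Lemma 1** *Let $W$ be a fixed bounded linear image of $(X,Y)$, whose covariance $\Sigma$ under $P$ has trace at most one. Let $\hat\Sigma$ be computed from $N=\lfloor n/3\rfloor\ge1$ observations from (2). There is a constant $C_1$, and a random variable $\xi\ge0$ with $\mathbb Ee^{\xi^2}\le2$, such that*

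$$\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|\le\varrho(\lambda):=C_1\Big(\omega+\frac\xi{\sqrt n}+\frac1{\sqrt{n\lambda}}\Big)$$

*for all $\lambda\in(0,1]$ with $\varrho(\lambda)\le1$.*

Suppose instead that $\|\Sigma\|\le B$ and $\mathrm{tr}\,\Sigma\le Bp$ with $p\ge1$. Rescaling and taking $\lambda=1/p$ gives

$$\|\mathrm{Cov}_{Bp}(W)-\Sigma\|\le2BC_1\eta\quad\text{whenever}\quad\eta:=\omega+\frac\xi{\sqrt n}+\sqrt{\frac pn}\le\frac1{C_1}. \tag{8}$$

Fix $c_1\le1/(8C_1)$ small enough for the proof of Lemma 3. It depends only on $C_1$. Choose $C_0\ge3$ and $\epsilon_0\le1/4$ so that $\omega+C_0^{-1/2}\le c_1/2$ for all $\epsilon\le\epsilon_0$.

From now on, $\xi_1$ and $\varrho$ refer to $\hat K$. The event $\mathcal E=\{C_1\xi_1\le\sqrt n/16\}$ has probability at least $1-2e^{-cn}$. On this event $\varrho(\lambda_0)\le1/8$, and so

$$\tfrac78(K+\lambda)\preceq\hat K+\lambda\preceq\tfrac98(K+\lambda)\qquad\text{for }\lambda\ge\lambda_0. \tag{9}$$

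Since $\hat m\le1/\lambda_0$, we have $\mathrm{tr}\,K^+\le6$. Hence $K^+$ and $K^+/2$ belong to $\mathcal N(K)$ on $\mathcal E$. Let $\theta_j^+$ and $\kappa_j^+$ refer to $K^+$. In the next two lemmas, $\mathrm{tr}\,K\le1$ and $b\in\mathcal B_K(\tau)$.

**Lemma 2** *On $\mathcal E$, for $1\le k\le\hat m$,*

$$\|b-\hat\Pi_kb\|\le\tau(\theta_{k+1}^+)+C\Big(\omega+\frac{\xi_1}{\sqrt n}+\frac1{(n\hat\theta_k)^{1/2}}\Big).$$

**Lemma 3** *There is a constant $C_2\ge1$, and there are random variables $\zeta_k\ge0$, such that on $\mathcal E$, for every $k\ge0$,*

$$|\hat b_k-b|_*\le C_2\Big\{(\theta_{k+1}^+)^{t/2}\tau(\theta_{k+1}^+)+\Big(\sum_{j\le k}\frac1{n\kappa_j^+}\Big)^{1/2}+\frac{\omega+\zeta_k/\sqrt n}{(\kappa_k^+)^{1/2}}\Big\}. \tag{10}$$

*On $\mathcal E$, the conditional mean of $e^{\zeta_k^2}$ given the first subsample is at most $e^{\xi_1^2}+4$.*

We take $C_*=6C_2$. The last lemma shows that a clean model with a nonzero slope can be exactly a contaminated model with slope zero.

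**Lemma 4** *Let $k\ge1$ and $0<\delta\le\omega\le1/2$. Put $b'=\delta\theta_k^{-1/2}\phi_k$ and $K'=K-\delta\theta_k\,\phi_k\otimes\phi_k$. There are $P'\in\mathcal P(K,b')$, $P_0\in\mathcal P(K',0)$ and $Q$ such that $P'=(1-\epsilon)P_0+\epsilon Q$.*

### 4.2 Proofs of Theorems 1–3

**Proof of Theorem 1.** We always have $|\hat b-b|_K\le2$. The term $C\ell(2)e^{-cn}$ therefore covers both the case $n<C_0$ and the complement of $\mathcal E$.

Work on $\mathcal E$, with $k=k_{K^+}$ and with $\rho$ defined by (5) for $K^+$. Call $r\in\mathcal D$ *bad* if $r\le\rho$ or $\zeta_{k(r)}^2>n\kappa_{k(r)}^+r^2$. Let $r^*$ be the largest bad value, or zero if there is none. By (4), (5) and (10),

$$|\hat b_{k(r)}-b|_*\le C_2(r+3r+r+r)=C_*r\qquad\text{for all }r>r^*.$$

Note that $k(r)=0$ for all small $r$, by (4). So if no $\mathcal C_r$ is empty, these closed nested sets shrink to $\{0\}$. It follows that $\hat b$ lies in every nonempty $\mathcal C_r$.

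If $0<r^*<1$, then $b$ and $\hat b$ both lie in $\mathcal C_{2r^*}$, and $|\hat b-b|_*\le4C_*r^*$. If $r^*=0$, then $b=\hat b=0$. If $r^*=1$, the same bound is trivial.

By (9) and the operator monotonicity of $x\mapsto x^t$, we have $|h|_K^2\le\frac87|h|_*^2$. Consequently

$$\ell(|\hat b-b|_K)\le\ell(5C_*\rho)+\sum_{r\in\mathcal D}\ell(5C_*r)\,1\{\zeta_{k(r)}^2>n\kappa_{k(r)}^+r^2\}.$$

Condition on the first subsample and apply Markov's inequality. The conditional mean of the right side is at most $(e^{\xi_1^2}+4)\,\Phi_{\ell_{5C_*}}(k;K^+,\tau,\epsilon)$. Bound $\Phi$ by its supremum and use $\mathbb Ee^{\xi_1^2}\le2$. ∎

**Proof of Theorem 2.** Say that $k\ge1$ is *resolved at $r$* if

$$\mathbb P(|\tilde b-b|_K>r/4)\le1/4$$

for every $b\in\mathrm{span}(\phi_1,\dots,\phi_k)$ with $|b|_K\le r$, and for clean data from every law in $\mathcal P(K,b)$.

Let $\mathbb P_b$ denote the law of a clean Gaussian sample with covariance $K$, slope $b$ and error variance one. The Kullback–Leibler divergence between $\mathbb P_b$ and $\mathbb P_{b'}$ is $\frac n2K[b-b']$.

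*Step 1: the schedule.* Suppose that $k$ is resolved at $r$, and put $s^2=\sum_{j\le k}1/(n\kappa_j)$. Consider the $2^k$ slopes with

$$\theta_j^{t/2}b_j=\pm\frac r{s\sqrt{n\kappa_j}}\quad(j\le k),\qquad b_j=0\quad(j>k).$$

They all satisfy $|b|_K=r$. Changing one sign gives divergence $2r^2/s^2$, and hence total variation at most $r/s$.

Let $V$ be the sum of $\theta_j^tb_j^2$ over those $j$ with $\langle\tilde b,\phi_j\rangle b_j\le0$. Averaging over the signs gives $\mathbb EV\ge\frac12r^2(1-r/s)$. On the other hand $V\le\min(r^2,|\tilde b-b|_K^2)$, so $\mathbb EV\le r^2/16+r^2/4$. It follows that $s\le8r/3$.

Thus only finitely many $k$ are resolved at $r$. Let $k(r)$ be the largest one, or zero if there is none. Then (4) holds.

*Step 2: the term $\ell(\rho)$.* Let $R$ be the left side of the theorem. Suppose that $r=\rho>0$, and write $k=k(r)$.

Suppose that the first inequality in (5) holds. Every $b\in\mathrm{span}(\phi_1,\dots,\phi_{k+1})$ with $|b|_K\le r$ then has $\|b\|\le\tau(\theta_{k+1})$, and so belongs to $\mathcal B_K(\tau)$. Since $k+1$ is not resolved, $R\ge\ell(r)/4$.

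Suppose that the second inequality holds. Then $k\ge1$. Apply Lemma 4 with $\delta=r\kappa_k^{1/2}$, so that $|b'|_K=r$ and $K/2\preceq K'\preceq K$. Since $k$ is resolved, under $P'$ we have $|\tilde b|_K\ge3r/4$ with probability at least $3/4$. On that event $|\tilde b|_{K'}\ge r/4$. But $P'$ is also a law of the form (2), with covariance $K'$ and slope $0\in\mathcal B_{K'}(\tau)$. Hence $R\ge3\ell(r)/4$.

*Step 3: the series.* If $k=k(r)\ge1$, put $b'=r\theta_k^{-t/2}\phi_k$ and $E_r=\{|\tilde b-b'|_K\le r/4\}$. Then $\mathbb P_{b'}(E_r)\ge3/4$. The data processing inequality gives

$$\tfrac12n\kappa_kr^2\ge\tfrac34\log\frac1{\mathbb P_0(E_r)}-\log2,$$

and therefore

$$\mathbb P_0(E_r)\ge\tfrac13\exp(-n\kappa_{k(r)}r^2). \tag{11}$$

On $E_r$ we have $3r/4\le|\tilde b|_K\le5r/4$. The events $E_r$ are thus disjoint, and $R$ is at least one third of the series in (6). Together with Step 2 this gives $\Phi_\ell\le7R$. ∎

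**Proof of Theorem 3.** For (i), let the rule assign to each $K'$ the schedule given by Theorem 2. If $K'$ and $K'/2$ lie in $\mathcal N(K)$, so does every operator between them. Now combine Theorems 1 and 2.

For (ii), fix $\bar K$ with eigenvalues $\bar\theta_j$, and let $\bar k$ be its schedule from Theorem 2. Every operator between $\bar K/2$ and $\bar K$ lies in $\mathcal K$. Put $m^*=\#\{j:\bar\theta_j\ge2M\lambda_0\}$. We may assume $m^*\ge1$, since otherwise $n$ is bounded and the claim is trivial.

For $K\in\mathcal K$, the eigenvalues of any $K'\in\mathcal N(K)$ satisfy

$$\theta_j'\ge\bar\theta_j/(4M)\quad(j\le m^*),\qquad\theta_j'\le C\bar\theta_j\quad(j\le m^*+1).$$

Let $B$ be a large power of two, and put $k(r)=\min\{\bar k(r/B),m^*\}$. If $B^2\ge4M$, this is a schedule for each such $K'$, and

$$\kappa'_{k(r)}r^2\ge\bar\kappa_{\bar k(r/B)}(r/B)^2.$$

Assign the zero schedule to all other operators.

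Consider the first inequality of (5). If $\bar k(r/B)\le m^*$, then by the condition on $\tau$ its left side for $(k,K',r)$ is at most $C$ times its left side for $(\bar k,\bar K,r/B)$. If $\bar k(r/B)>m^*$, then by (4) the square of its left side is at most

$$C\bar\theta_{m^*+1}^{\,t}\le\frac{C'}{n\bar\kappa_{m^*+1}}\le9C'(r/B)^2.$$

So for large $B$, whenever (5) holds for $(k,K',r)$ it holds for $(\bar k,\bar K,r/B)$. It follows that $\Phi_\ell(k;K',\tau,\epsilon)\le\Phi_{\ell_B}(\bar k;\bar K,\tau,\epsilon)$. Theorems 1 and 2 complete the proof. ∎

### 4.3 Proofs of Theorems 4–6

We use three elementary facts. First, $q+\gamma+1=\alpha+2\beta$. Second, for $K\in\mathcal K$ and $K'\in\mathcal N(K)$,

$$\theta_j'\ge1/n\ \Rightarrow\ \theta_j'\ge cj^{-\alpha},\qquad\theta_j'\ge6\lambda_0\ \Rightarrow\ \theta_j'\le Cj^{-\alpha}. \tag{12}$$

Third,

$$\sum_{r\in\mathcal D}r^2\exp\{-c(nr^2)^{1/(1+\gamma)}\}\le C/n\le C\psi_n(\beta,0). \tag{13}$$

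**Proof of Theorem 4.** (i) Apply Theorem 2 at an operator $\bar K$ with eigenvalues $\bar\theta_j$. This gives one schedule for which $\rho_i^2\le112v_i$ for all $i$, where $\rho_i$ corresponds to $(\beta_i,\epsilon_i)$.

Let $r$ be the smallest member of $\mathcal D$ with $r^2>112\max(v_i,v_j)$. If there is none, (7) is trivial. Otherwise $r^2\le448\max(v_i,v_j)$. Write $k=k(r)$ and $q=q(\beta_i)$.

Since $r>\rho_i$, we have $r^2\ge c(k+1)^{-q}$. If $k=0$, this proves (7). If $k\ge1$, then $k\ge cr^{-2/q}$. Condition (4) gives $k^{1+\gamma}\le Cnr^2$, and $r>\rho_j$ gives $\omega_j^2\le r^2k^{-\gamma}$. Eliminating $k$ yields $r^2\ge c\psi_n(\beta_i,\epsilon_j)$.

(ii) Let $c_0<1$ be small, and put $I_r=\{i:v_i\le c_0r^2/M^2\}$. If $I_r$ is empty, set $k_{K'}(r)=0$. Otherwise put $\beta=\inf_{I_r}\beta_i$, $q=q(\beta)$ and $m=(M/r)^{2/q}\ge1$. Set

$$k_{K'}(r)=\#\{j:\theta_j'\ge m^{-\alpha}\},$$

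and replace this value by zero if it violates (4).

By (7) and continuity in $\beta$, we have $\psi_n(\beta,\epsilon_j)\le c_0m^{-q}$ for $j\in I_r$. Hence

$$n\ge m^{q+\gamma+1}/c_0,\qquad\omega_j^2<m^{-q-\gamma}\quad(j\in I_r). \tag{14}$$

In particular $m^{-\alpha}\ge6\lambda_0$ if $c_0$ is small.

Let $K\in\mathcal K$ and $K'\in\mathcal N(K)$. By (12), the count $k$ is at most $Cm$. The sum in (4) is then at most $Cm^{1+\gamma}/n\le Cc_0r^2$, so no replacement occurs.

For $j\in I_r$ both inequalities in (5) fail. Indeed,

$$(\theta_{k+1}')^t\,\tau_{\beta_j}(\theta_{k+1}')^2<M^2m^{-q}=r^2,\qquad\omega_j^2<r^2m^{-\gamma}\le r^2\kappa_k'.$$

Thus $\rho_j^2\le M^2v_j/c_0$. Also, (14) gives $nr^2\ge m^{1+\gamma}$, and so

$$n\kappa_k'r^2\ge nr^2m^{-\gamma}\ge(nr^2)^{1/(1+\gamma)}. \tag{15}$$

The result follows from Theorem 1 and (13), since $v_j\ge\psi_n(\beta_j,0)$. ∎

**Proof of Theorem 5.** Put $x_\beta=n\omega^2/m_\beta$, which is continuous and nondecreasing in $\beta$. Then

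$$\omega^{\frac{2q}{q+\gamma}}=x_\beta^{\frac q{q+\gamma}}\,\psi_n(\beta,0),\qquad\omega^2(n\omega^2)^\gamma=x_\beta^{1+\gamma}\,\psi_n(\beta,0). \tag{16}$$

(i) Write $R=R(\tilde b;\beta,\epsilon)$. Theorem 4(i) gives $R\ge c\psi_n(\beta,0)$. Applied to the pair $(\beta',0)$, $(\beta,\epsilon)$, it also gives

$$\max\{R,\ A\psi_n(\beta',0)\}\ge c\,\psi_n(\beta',\epsilon).$$

By (16), there is a constant $B\ge1$, depending on $A$, such that $x_{\beta'}\ge B$ implies $R\ge c\psi_n(\beta',\epsilon)$.

If $x_{\beta_0}\ge B$, take $\beta'=\beta_0$. If $x_\beta\le B$, then $\psi_n^*(\beta,\epsilon)\le(1+B^{1+\gamma})\psi_n(\beta,0)$, and we are done. In the remaining case choose $\beta'$ with $x_{\beta'}=B$. Then

$$R\ge c\,\psi_n(\beta',0)=cB^{-1-\gamma}\omega^2(n\omega^2)^\gamma.$$

(ii) By (16), the quantity $\omega^{2q/(q+\gamma)}$ is at most $\psi_n(\beta,0)$ when $x_\beta\le1$. When $x_\beta>1$, it is at most the minimum appearing in $\psi_n^*$. The targets $3\psi_n^*(\beta,\epsilon)$ therefore satisfy (7) with $c=1$, and Theorem 4(ii) applies.

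(iii) The rule satisfies (4), because $\sum_{j\le k}1/(n\kappa_j)\le k/(n\kappa_k)$. Let $K'\in\mathcal N(K)$, $k=k_{K'}(r)$ and $m=(nr^2)^{1/(1+\gamma)}$. If $k\ge1$, then by (12)

$$n\kappa_k'r^2\ge\max(k,\ cm^{1+\gamma}k^{-\gamma})\ge c'm.$$

So (13) bounds the series in (6), and the second inequality of (5) implies $r^2\le C\omega^2(n\omega^2)^\gamma$.

The first inequality of (5) implies $r^2\le M^2(\theta_{k+1}')^{q/\alpha}$. If $\theta_{k+1}'<6\lambda_0$, this is at most $C\psi_n(\beta,0)$. Otherwise, the maximality of $k$ and (12) give

$$k+1>n\kappa_{k+1}'r^2\ge cm^{1+\gamma}(k+1)^{-\gamma}.$$

Then $r^2\le C(k+1)^{-q}\le C'm^{-q}$, which again means $r^2\le C\psi_n(\beta,0)$. Now apply Theorem 1. ∎

**Proof of Theorem 6.** Use the schedule of Theorem 2 at $\bar K$. Let $r$ be the smallest member of $\mathcal D$ with $r^2>112A\psi_n(\beta,0)$. As in the proof of Theorem 4(i), $k(r)\ge c_Am_\beta$ for large $n$. Hence $n\kappa_{k(r)}r^2\le C_Am_\beta$, and (11) gives the lower bound.

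For the upper bound, use the rule of Theorem 4(ii) for the single pair $(\beta_1,0)$ with $v=\psi_n(\beta_1,0)$. For this rule $\rho^2\le C\psi_n(\beta_1,0)=o(\psi_n(\beta,0))$. By (15), $n\kappa_{k(r)}'r^2\ge cnr^{2+2\gamma/q_1}$. Apply Theorem 1 with $\ell(x)=1\{x^2\ge\psi_n(\beta,0)\}$. Only values $r^2\ge cm_\beta^{-q}$ enter the series, whose sum is then at most $C\exp\big(-cm_\beta^{1+\gamma(1-q/q_1)}\big)$. ∎

### 4.4 Proofs of the auxiliary lemmas

#### 4.4.1 Proof of Lemma 1

Generate the data from a clean sample by replacing each observation independently with probability $\epsilon$. It suffices to show that, whenever $\varrho(\lambda)\le1$,

$$|(\hat\Sigma-\Sigma)[w]|\le\tfrac12\varrho(\lambda)\max\{(\Sigma+\lambda)[w],\ (\hat\Sigma+\lambda)[w]\}\qquad\text{for all }w. \tag{17}$$

Indeed, (17) forces the maximum to be at most $2(\Sigma+\lambda)[w]$.

*Case (G).* Put

$$D(R)=\sup_{\|w\|\le R}\Big|N^{-1}\sum_i\cos\langle W_i,w\rangle-e^{-\Sigma[w]/2}\Big|.$$

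We use the standard symmetrization, contraction and bounded differences inequalities; see Boucheron, Lugosi and Massart (2013). The first two, applied to the clean sample, give $\mathbb ED(R)\le2\epsilon+4R/\sqrt N$. One observation changes $D(R)$ by at most $2/N$, so $\mathrm{Var}\,D(R)\le1/N$. Splitting the range of $\|w\|$ dyadically gives

$$\Delta(\Sigma)\le D(1)+2\epsilon+\sum_{i\ge1}\big(D(2^i)-2\epsilon-6\cdot2^i/\sqrt N\big)_+.$$

Since $\mathbb E(D-\mathbb ED-u)_+\le\mathrm{Var}(D)/(4u)$, we get $\mathbb E\Delta(\Sigma)\le4\epsilon+5/\sqrt N$. The bounded differences inequality then gives

$$\Delta(\Sigma)\le4\epsilon+C(1+\xi)/\sqrt n,\qquad\mathbb Ee^{\xi^2}\le2.$$

The supremum defining $\Delta$ can be restricted to $\|w\|\le\sqrt N$. So $\Delta$ is continuous in operator norm, and $\Delta(\hat\Sigma)\le\Delta(\Sigma)+1/N$.

Scale $w$ so that the maximum in (17) equals one. Then $\|w\|\le\lambda^{-1/2}$, and

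$$\tfrac14|(\hat\Sigma-\Sigma)[w]|\le\big|e^{-\hat\Sigma[w]/2}-e^{-\Sigma[w]/2}\big|\le2\Delta(\Sigma)+\frac1N+\frac{24}{\sqrt{N\lambda}}.$$

This proves (17).

*Case (M).* Fix $J$. Let $F_j[w]$ be the mean of $\langle W_i,w\rangle^2-\Sigma[w]$ over the $j$th group of the clean sample. Put $\nu=1/200$ and $h=20\sqrt{LJ/N}$, and let

$$B(w)=\#\{j:|F_j[w]|>h\Sigma[w]\}.$$

By Chebyshev's inequality each group is counted with probability at most $\nu$. Hence $\mathbb Ee^{B(w)}\le e^{2\nu J}$.

Let $g$ be an independent standard Gaussian vector in a finite-dimensional subspace $V$. With probability at least $1-e^{-\nu J}$, we have $\mathbb E_ge^{B(g)}\le e^{3\nu J}$. On that event, the variational formula for relative entropy gives

$$\mathbb E_gB(w+g)\le\tfrac12\|w\|^2+3\nu J\qquad\text{for all }w\in V.$$

Take $w\in V$ with $\|w\|^2=2\nu J$. Then $B(w+g)+B(w-g)+B(g)$ has $g$-mean at most $11\nu J$, and $\Sigma[g]$ has mean at most one. So for some $g$ these two quantities are at most $33\nu J\le J/6$ and $3$, respectively.

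Now $F_j[w]=\frac12F_j[w+g]+\frac12F_j[w-g]-F_j[g]$. It follows that all but $J/6$ of the groups satisfy

$$|F_j[w]|\le h(\Sigma[w]+2\Sigma[g])\le h\,(\Sigma+600/J)[w].$$

The outer inequality is homogeneous, so this conclusion holds for every $w\in V$. Let $V$ increase to a dense subspace. Violation of the inequality is an open condition on $w$, so the conclusion holds for all $w$, with the same probability bound.

If $J\ge6\epsilon N$, a group contains a replaced observation with probability at most $1/6$. By Hoeffding's inequality, more than $J/4$ groups do so with probability at most $e^{-J/72}$. Note that $1/6+1/4<1/2$. Thus, if $A_0$ is a large multiple of $\sqrt L$, the operator $\Sigma$ satisfies (3) with constant $A_0/2$, with probability at least $1-2e^{-\nu J}$.

Define $J^*$ as $J(\Sigma)$, but with the constant $A_0/2$. A union bound over powers of two gives

$$\sqrt{J^*}\le C(\sqrt{\epsilon N}+1+\xi),\qquad\mathbb Ee^{\xi^2}\le2.$$

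Members of $\mathcal S$ close enough to $\Sigma$ have $J(S)\le J^*$. Hence $J(\hat\Sigma)\le J^*$.

Let $J$ be the smallest power of two with $J\ge\max(J^*,1/\lambda)$. If $C_1$ is large, then $\varrho(\lambda)\le1$ implies $J\le N$. Applying (3) to both $\Sigma$ and $\hat\Sigma$ gives (17). ∎

#### 4.4.2 Proof of Lemma 2

Let $\Pi$ be the projection on those $\phi_j$ with $\theta_j>\theta_{k+1}^+=2(\hat\theta_{k+1}+\lambda_0)$. Put $H=I-\hat\Pi_k$. Then

$$\|Hb\|\le\tau(\theta_{k+1}^+)+\|H\Pi\|.$$

We may assume $\Pi\ne0$. Let $\mu$ be the smallest eigenvalue of $K$ on the range of $\Pi$. By (9), $\theta_{k+1}\le\theta_{k+1}^+$, so $\mu\ge\theta_k$. Also $\mu>2\lambda_0$, so (9) gives $\hat\theta_k\le2\mu$.

Since $H$ commutes with $\hat K$, we have

$$H\Pi=(\hat KH)(H\Pi)(K^{-1}\Pi)+H(K-\hat K)K^{-1}\Pi.$$

The first term has norm at most $(\hat\theta_{k+1}/\mu)\|H\Pi\|\le\frac12\|H\Pi\|$. By Lemma 1 and (9), the second has norm at most

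$$\varrho(\mu)\,\|H(K+\mu)^{1/2}\|\,\|(K+\mu)^{1/2}K^{-1}\Pi\|\le\varrho(\mu)\sqrt{2\mu}\sqrt{2/\mu}.$$

Therefore $\|H\Pi\|\le4\varrho(\mu)$. The lemma follows because $\mu\ge\hat\theta_k/2$. ∎

#### 4.4.3 Proof of Lemma 3

Condition on the first subsample and work on $\mathcal E$. For $k=0$ we have $|b|_*\le(\theta_1^+)^{t/2}\tau(\theta_1^+)$, and we take $\zeta_0=0$.

Now let $1\le k\le\hat m$. For $j\le k$, we have $2\hat\theta_j\le\theta_j^+\le4\hat\theta_j$. Put $a=\hat\theta_k^{(t-1)/2}\ge1$. The last two terms of (10) together are then of order $a\{\sqrt{p/n}+\omega+\zeta_k/\sqrt n\}$. For $u\in\mathbb R^k$,

$$\Big|\sum_{j\le k}\hat\theta_j^{-1/2}u_j\hat\phi_j\Big|_*\le\sqrt2\,a\|Tu\|. \tag{18}$$

Under the clean law $P$, let $\Gamma=\mathbb Exx^\top$ and $d=\Gamma^{-1}\mathbb E(xY)$. By (9), $\|\Gamma-I\|\le1/2$. Also $\mathbb EY^2\le2$, and hence $\|d\|\le2$.

*Bias.* Put $h=b-\hat\Pi_kb$ and $\check d_j=\hat\theta_j^{1/2}\langle b,\hat\phi_j\rangle$. Since $\mathbb E(xZ)=0$, we have $d-\check d=\Gamma^{-1}\mathbb E(x\langle X,h\rangle)$. Hence

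$$\|d-\check d\|^2\le2K[h]\le C\theta_{k+1}^+\|h\|^2.$$

By (18) and Lemma 2, the function $\sum_{j\le k}\hat\theta_j^{-1/2}d_j\hat\phi_j$ lies within $|\cdot|_*$-distance

$$C(\theta_{k+1}^+)^{t/2}\|h\|\le C(\theta_{k+1}^+)^{t/2}\tau(\theta_{k+1}^+)+Ca\Big(\omega+\frac{1+\xi_1}{\sqrt n}\Big) \tag{19}$$

of $b$.

*Estimation of $d$.* The covariance of $(x,Y)$ has norm at most $4$ and trace at most $4k$. Apply (8) to the second subsample, with $\eta_2=\omega+\xi_2/\sqrt n+\sqrt{k/n}$. If $\eta_2\le c_1$ and $c_1$ is small, then

$$\|\bar\Gamma-\Gamma\|+\|\bar d-d\|\le C\eta_2\le1/4.$$

In that case the covariance of $(T\bar\Gamma^{-1}x,\ Y-\langle x,\bar d\rangle)$ has norm at most $27$ and trace at most $27p$. Its off-diagonal block is $e=T\bar\Gamma^{-1}\Gamma(d-\bar d)$, and

$$T(\hat d-d)=(\hat e-e)+T(\bar\Gamma^{-1}\Gamma-I)(d-\bar d).$$

Apply (8) to the third subsample, given the first two, with $\eta_3=\omega+\xi_3/\sqrt n+\sqrt{p/n}$. If $\eta_3\le c_1$ as well, then

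$$\|T(\hat d-d)\|\le C(\eta_3+\eta_2^2).$$

Put $\xi_3=0$ when $\eta_2>c_1$, and let $\zeta_k=\max(\xi_1,\xi_2,\xi_3)$. This variable satisfies the stated moment bound.

Since $\sum\hat\theta_j\le1$ and $\hat\theta_k\ge1/n$, the Cauchy–Schwarz inequality gives

$$p\ge\hat\theta_k\sum_{j\le k}\hat\theta_j^{-1}\ge k^2/n.$$

Thus $k/n\le\sqrt{p/n}$. When $\eta_2,\eta_3\le c_1$, it follows that

$$\eta_3+\eta_2^2\le C\big(\sqrt{p/n}+\omega+\zeta_k/\sqrt n\big).$$

Projection on the unit ball does not increase the $|\cdot|_*$-distance to $b$. So (18) and (19) give (10) in this case.

Suppose instead that $\eta_2$ or $\eta_3$ exceeds $c_1$. Since $p\le k\le n/C_0$, we then have $\zeta_k\ge c_1\sqrt n/2$. In this case (10) follows from the trivial bound $|\hat b_k-b|_*\le2\sqrt2$.

Finally let $k>\hat m$, and take $\zeta_k=\zeta_{\hat m}$. The last two terms of (10) do not decrease in passing from $\hat m$ to $k$. Because $\theta_{\hat m+1}^+\le4\lambda_0$, the square of the first term at $\hat m$ is at most

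$$(\theta_{\hat m+1}^+)^t\le\frac{4C_0}{n\kappa_{\hat m+1}^+}.$$

It is therefore absorbed by the second term at $k$. ∎

#### 4.4.4 Proof of Lemma 4

Let $G_0,G_1,\dots$ be independent standard normal variables. Let $U$ be an independent symmetric variable with variance $\delta$. Put

$$x=\sqrt{1-\delta}\,G_k+U,\qquad Y=\sqrt{1-\delta}\,G_0+U,\qquad X=\theta_k^{1/2}x\,\phi_k+\sum_{j\ne k}\theta_j^{1/2}G_j\phi_j.$$

Let $P'$ be the law of $(X,Y)$. It has covariance $K$, slope $b'$ and error variance $1-\delta^2$. Let $P_0\in\mathcal P(K',0)$ be the law obtained on replacing $U$ by zero. It suffices to choose $U$ so that $P'$ belongs to the model and $P'\ge(1-\epsilon)P_0$.

Under (G), take $U$ Gaussian. The covariance matrix of $(x,Y)$ dominates $(1-\delta)I$ and has determinant at most one. The density of $(x,Y)$ is therefore at least $1-\delta$ times the $N(0,(1-\delta)I)$ density. Hence $P'\ge(1-\delta)P_0$, and $\delta\le\epsilon$.

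Under (M), let $U=\pm\delta^{-1/2}$ with probability $\delta^2/2$ each, and $U=0$ otherwise. Then $P'\ge(1-\delta^2)P_0$, and $\delta^2\le\epsilon$. Every linear functional of $(X,Y)$ has the form $ux+sY$ plus an independent Gaussian variable. Its variance is at least $(u+s)^2/2$. Its fourth cumulant is at most $(u+s)^4$, since $\mathbb EU^4=1$. Its kurtosis is thus at most $7$, so $P'$ satisfies (M). ∎
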